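# Sample-Dependent Learning Rates on Hard Tasks: Residual Feedback and Example Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) study kernel regression with source exponent $s$ and capacity exponent $\beta$. On hard tasks ($s<1-1/\beta$), they show that one-pass SGD with a bounded, predetermined learning-rate schedule cannot converge faster than $N^{-s}$. We determine how far this rate improves, at batch size one, when the learning rate is chosen from the data.

First, on Gaussian power-law problems and a constant-norm analogue, the $N^{-s}$ barrier holds for **every rule that sees the current example only through its residual**. The rule may know the target and take arbitrarily large steps.

Second, for sub-Gaussian hypercontractive features, the barrier falls once the rule sees the current feature vector. SGD with a **constant learning rate that only skips examples** attains $N^{-2s/(2-s)}+N^{-s\beta/(s\beta+1)}$, with skipped examples counted in $N$. This is worst-case optimal among bounded, nonnegative learning rates that stay a fixed margin below the per-example stability limit. The boundary of minimax optimality therefore moves to $s=\frac23(1-1/\beta)$. Without the cap, the minimax rate is attained on all hard tasks.

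The rates have no logarithmic factors. Our constructions consult a stored ridge estimate, so they identify the limits of learning-rate control and do not save computation.

## 1 Introduction

A learning-rate schedule (LRS) is usually fixed before training starts. For power-law least squares, the best such schedules are now well understood. Li et al. (2026) and Bordelon & Mori (2026) find power decay on easy tasks and warmup–stable–decay on hard tasks. On easy tasks, the last iterate attains the minimax rate $N^{-s\beta/(s\beta+1)}$. On hard tasks it attains only $N^{-s}$, and Li et al. (2026, Proposition 5.4) prove a matching lower bound.

That lower bound uses two restrictions: the steps are bounded, and they are independent of the data. Practice often violates the second one. Schedulers react to the validation loss, clipping and line search react to the current example, and online data selection sets some learning rates to zero. This leads to our question: *can a data-dependent scalar learning rate change the scaling exponent of one-pass SGD, and by how much?*

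The answer depends on what the rule observes and on whether its steps are stable. Table 1 lists the sharp exponents.

**A barrier for residual feedback.** Let the learning rate be any real-valued function of the past and the current residual. On Gaussian power-law problems and a constant-norm analogue, the risk is still at least of order $N^{-s}$, with probability arbitrarily close to one (Theorem 3.1).

**A new exponent for stable learning rates.** For sub-Gaussian hypercontractive features, we construct an online rule with $\eta_k\in\{0,\eta\}$ that polynomially improves on $N^{-s}$ throughout the hard-task regime (Theorem 4.1). On power-law problems, no stable sequence beats $N^{-2s/(2-s)}$, even if it is chosen in hindsight (Theorem 4.2).

**Minimax rates without a cap.** Under the same feature assumption, nonnegative uncapped learning rates attain the minimax rate on every hard task (Theorem 5.1).

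| Learning rates | Optimal exponent of $1/N$ | Minimax-optimal on hard tasks |
|---|---|---|
| Predetermined, bounded (Li et al., 2026) | $s$ | never |
| Residual feedback, any size or sign | $s$ | never |
| Sample-dependent, stable | $\min\{\frac{2s}{2-s},\frac{s\beta}{s\beta+1}\}$ | iff $s\ge\frac23(1-\frac1\beta)$ |
| Sample-dependent, uncapped | $\frac{s\beta}{s\beta+1}$ | always |

**Table 1:** Worst-case last-iterate rates for $s<1-1/\beta$, over the class in Corollary 5.2.

## 2 Preliminaries

**Notation.** The symbols $\lesssim,\gtrsim,\eqsim$ hide constants that do not depend on $N$ or, in lower bounds, on the rule. Such constants are also written $c,C>0$. For a positive operator $M$, let $\|u\|_M^2=\langle u,Mu\rangle$. All statements are for sufficiently large $N$. Theorem numbers for Li et al. (2026) follow its submitted version.

### 2.1 Feature-Space Linear Regression

We write $x\in\ell^2$ for the feature vector and $H=\mathbb E[xx^\top]=\mathrm{diag}(\lambda_1,\lambda_2,\dots)$. Labels are $y=\langle\theta^*,x\rangle+\epsilon$, where $\|\theta^*\|_H<\infty$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$ fixed. The excess risk is $\mathcal E(\theta)=\|\theta-\theta^*\|_H^2$. Given i.i.d. examples $(x_k,y_k)_{k<N}$, one-pass SGD is

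$$\theta_{k+1}=\theta_k-\eta_kr_kx_k,\qquad r_k=\langle\theta_k,x_k\rangle-y_k,\qquad\theta_0=0.\tag{1}$$

Fix $\beta>1$, $s>0$ and a constant $C_0$.

**Assumption 2.1** (Sub-Gaussian hypercontractive features). For all $u,v$ and $q\ge2$,
$$\|\langle u,x\rangle\|_{L^q}\le C_0\sqrt q\,\|u\|_H,\qquad\mathbb E[\langle u,x\rangle^2\langle v,x\rangle^2]\ge C_0^{-1}\|u\|_H^2\|v\|_H^2.$$

This is the two-sided fourth-moment assumption of Li et al. (2026), with sub-Gaussian tails added.

**Assumption 2.2** (Capacity and source). We have $\lambda_j\le C_0j^{-\beta}$, and $\sum_{j:\lambda_j\le\nu}\lambda_j|\theta_j^*|^2\le C_0\nu^s$ for all $\nu>0$.

The second condition follows from the usual source condition
$$\textstyle\sum_j\lambda_j^{1-s}|\theta_j^*|^2\le1.\tag{2}$$
Our lower bounds concern individual problems of the following kind. These also satisfy Assumption 2.2 for a suitable $C_0$.

**Assumption 2.3** (Power law). We have $\lambda_j\eqsim j^{-\beta}$ and $\lambda_j|\theta_j^*|^2\eqsim j^{-1-s\beta}$.

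Let $D=\lceil64\beta\rceil$. Split the coordinates into blocks $J_0=[1,D]$ and $J_b=(2^{b-1}D,2^bD]$ for $b\ge1$, and put $\ell_b=2^{-\beta b}$. We write $u^{(b)}$ for the restriction of $u$ to $J_b$. Two models that satisfy Assumption 2.1 are:

- the **Gaussian model**, $x\sim\mathcal N(0,H)$;
- the **spherical model**, in which the $x^{(b)}$ are independent and uniform on spheres of radius $(\ell_b|J_b|)^{1/2}$. Here $\lambda_j=\ell_b$ on $J_b$, and $\|x\|$ is constant.

### 2.2 Learning-Rate Rules

**Definition 2.4.**

- An *online rule* chooses $\eta_k\in\mathbb R$ as a measurable function of examples $0,\dots,k$ and an independent random seed.
- A *residual rule* is an online rule in which $\eta_k$ depends on example $k$ only through $r_k$.
- For fixed $\eta_{\max}>0$ and $\chi\in[1,2)$, a sequence is *stable* if $0\le\eta_k\le\eta_{\max}$ and $\eta_k\|x_k\|^2\le\chi$ for all $k$.

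The value $2$ is the usual per-example limit: a step with $\eta_k\|x_k\|^2>2$ increases the loss on its own example.

## 3 Residual Feedback Does Not Break the Barrier

We first ask whether reacting to the loss can help.

**Theorem 3.1** (Lower bound for residual rules). *Consider the Gaussian or spherical model under Assumption 2.3. There is $c>0$ such that every residual rule satisfies, for every $\delta\in(0,1)$,*
$$\mathbb P\big(\mathcal E(\theta_N)\ge c\,\delta N^{-s}\big)\ge1-\delta-1/N.$$
*The rule may depend on $N$, $H$ and $\theta^*$, and its steps may be unbounded or negative.*

The proof is in Appendix C. Because the bound holds in probability, it is not caused by rare divergent runs.

**Practical implications.** The theorem covers every scheduler driven by past gradients or a held-out set. In the spherical model, the gradient norm is a fixed multiple of $|r_k|$. There it also covers AdaGrad-Norm, gradient clipping, normalized SGD, Polyak steps, line search on the current example, and selection of examples by their loss.

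## 4 Stable Learning Rates: Improvement and Limitations

We now let the rule see $x_k$, but allow it only to accept or skip the example.

**Theorem 4.1** (Convergence rate of filtered SGD). *Suppose Assumptions 2.1 and 2.2 hold with $s<1$, and fix a sufficiently small constant $\eta>0$. There is an online rule, depending only on $(N,\eta,s,\beta,\sigma,C_0)$, with $\eta_k\in\{0,\eta\}$ and $\eta_k\|x_k\|^2\le1$, for which the following hold.*

- ***Sample-limited regime*** *($s\ge\frac23(1-\frac1\beta)$):* $\quad\mathbb E[\mathcal E(\theta_N)]\lesssim N^{-\frac{s\beta}{s\beta+1}}$.
- ***Stability-limited regime*** *($s<\frac23(1-\frac1\beta)$):* $\quad\mathbb E[\mathcal E(\theta_N)]\lesssim N^{-\frac{2s}{2-s}}$.

The rule knows neither $H$ nor $\theta^*$, and it uses no examples beyond the $N$ given ones. For example, at $(s,\beta)=(1/2,4)$ it improves the best scheduled rate $N^{-1/2}$ to the minimax rate $N^{-2/3}$.

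The second exponent cannot be improved.

**Theorem 4.2** (Lower bound for stable learning rates). *Suppose Assumptions 2.1 and 2.3 hold with $s<1$. With probability $1-O(1/N)$, simultaneously for all orderings of the examples and all stable sequences,*
$$\mathcal E(\theta_N)\gtrsim N^{-\frac{2s}{2-s}}.$$

The proofs are in Appendices D and E. The exponents reflect how fast the iterate can move in directions with eigenvalue about $\lambda$. The target has length about $\lambda^{(s-1)/2}$ in those directions.

- **Without selection,** each step covers a fraction of order $\lambda$ of the remaining distance. So $N$ steps learn the directions with $\lambda\gtrsim1/N$.
- **With selection,** the rule can keep the examples whose gradient noise points the right way. Each step then covers a distance of order $\sqrt\lambda$. The condition $N\sqrt\lambda\gtrsim\lambda^{(s-1)/2}$ gives $\lambda\gtrsim N^{-2/(2-s)}$.

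## 5 Worst-Case Rates for Kernel Regression

The gap that remains below $s=\frac23(1-1/\beta)$ is due to the cap alone.

**Theorem 5.1** (Uncapped learning rates). *Suppose Assumptions 2.1 and 2.2 hold with $s<1$. There is an online rule with $\eta_k\ge0$, depending only on $(N,s,\beta,C_0)$, such that $\mathbb E[\mathcal E(\theta_N)]\lesssim N^{-s\beta/(s\beta+1)}$.*

**Corollary 5.2** (Sharp rates). *Let $s<1-1/\beta$. Let $\mathcal P$ be the set of distributions satisfying Assumptions 2.1 and 2.2 and condition (2), with $C_0$ sufficiently large. Then $\inf_{\rm rule}\sup_{\mathcal P}\mathbb E[\mathcal E(\theta_N)]$ is of order*

- *$N^{-s}$ over residual rules;*
- *$N^{-2s/(2-s)}+N^{-s\beta/(s\beta+1)}$ over stable online rules;*
- *$N^{-s\beta/(s\beta+1)}$ over all online rules.*

Both results are proved in Appendix F.

## 6 Conclusion

In the settings studied here, the $N^{-s}$ barrier survives arbitrary step sizes and arbitrary residual feedback. It fails when the learning rate can depend on the current feature vector, and stability then imposes the exponent $2s/(2-s)$.

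Our constructions store half of the data and solve a ridge problem whose solution already has the stated accuracy. We do not know whether a rule with the memory cost of SGD can attain the same rates. Mini-batches and caps $\chi\ge2$ are also left open.

# Appendix

## A Related Work

**Schedules on hard tasks.** The rate $N^{-s}$ appears for averaged SGD (Dieuleveut & Bach, 2016), for optimized LRSs (Li et al., 2026; Bordelon & Mori, 2026), and for optimized batch sizes (Wang et al., 2026). All of these are fixed in advance. Lavie et al. (2026) analyze adaptive rescaling in a solvable model, where the effective learning rate can become limited by stochastic stability. Theorem 3.1 treats all residual rules at once.

**Other routes to faster rates.** Known improvements use multiple passes (Pillaud-Vivien et al., 2018), momentum under an additive-noise model (Zhang et al., 2024), or long memory on noiseless problems (Yarotsky, 2025). Long steps accelerate deterministic gradient descent on quadratics (Agarwal et al., 2021). We keep update (1) and change only how its scalar is chosen.

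**Data selection and teaching.** Sorscher et al. (2022) improve scaling in the number of retained examples, whereas we also count discarded ones. Kolossov et al. (2024) show that a selected subsample can outperform the full sample in empirical risk minimization.

Steering SGD greedily toward a known vector is the idea of iterative machine teaching (Liu et al., 2017). Ren et al. (2018) weight examples by gradient alignment, and Mindermann et al. (2022) select them with a reference model. Line search along random directions in a fixed metric is studied by Gower & Richtárik (2015). Our construction adds a changing metric, which gives the sharp rate from one accept-or-skip decision per example.

Inequality (10) below is the classical energy argument for least mean squares (Cesa-Bianchi et al., 1996; Hassibi et al., 1996).

## B Proof Sketch of Theorems 3.1 and 4.1

**Theorem 3.1.** The residual reveals little about any one spectral block, so a step can shrink the error in block $b$ only at a rate proportional to $\ell_b$. A long step also adds an almost orthogonal vector to that error. We record both effects in a supermartingale built from the inverse squared error. A weighted sum over blocks shows that a successful run has bounded average step length. The block with $\ell_b\eqsim1/N$ then keeps a constant fraction of its error.

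**Theorem 4.1.** Half of the examples give a ridge estimate $\hat\theta$. The rule then accepts an example when it brings the iterate closer to $\hat\theta$ in a metric $A_i$. The first metric discounts large eigenvalues so strongly that the initial distance is already of the target order. The last metric dominates the risk up to a constant. We change metric only when doing so barely increases the distance, and we bound the waiting times by geometric series.

## C Proof of Theorem 3.1

Set
$$q=4\beta,\qquad p=\frac q{q-1},\qquad\vartheta=1-\frac1{2\beta},\qquad\text{so that }p\vartheta<1.$$

### C.1 Facts about the Spherical Model

Let $z$ be one coordinate of a uniform unit vector in $\mathbb R^d$, with $d\ge D$. Its density is proportional to $(1-z^2)^{(d-3)/2}$. Hence, uniformly in $d$,
$$\mathbb E(1-z^2)^{-2q}=\frac{\mathrm B(\frac12,\frac{d-1}2-2q)}{\mathrm B(\frac12,\frac{d-1}2)}\le C.\tag{3}$$

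The even moments of $\sqrt d\,z$ are at most the Gaussian ones, so $\mathbb Ee^{\langle u,x\rangle}\le e^{\|u\|_H^2/2}$. Moreover,
$$\mathbb E[\langle u,x\rangle^2\langle v,x\rangle^2]=\|u\|_H^2\|v\|_H^2+2\langle u,Hv\rangle^2-\sum_b\frac{2\|u^{(b)}\|_H^2\|v^{(b)}\|_H^2+4\langle u^{(b)},Hv^{(b)}\rangle^2}{|J_b|+2},$$
which is at least $\frac12\|u\|_H^2\|v\|_H^2$. This verifies Assumption 2.1.

### C.2 Step 1: What the Residual Reveals about One Block

Fix $u=\theta-\theta^*$ and draw a fresh example. Put
$$w_b=\langle u^{(b)},x^{(b)}\rangle,\qquad R_b=\mathbb Ew_b^2,\qquad r=\sum_bw_b-\epsilon,\qquad L=\mathbb Er^2.$$

**Lemma C.1.** *In both models, $\|\mathbb E[w_b\mid r]\|_{L^q}\le CR_b/\sqrt L$.*

*Proof.* In the Gaussian model, $\mathbb E[w_b\mid r]=rR_b/L$, which gives the claim.

Consider the spherical model. If $R_b>L/2$, the bound $\|w_b\|_{L^q}\le C\sqrt{R_b}$ suffices. So assume $R_b\le L/2$.

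Write $w_i=\sqrt{R_id_i}\,z_i$ with $d_i=|J_i|$. For $g\in C_c^\infty(\mathbb R)$, integration by parts in $z_i$ gives
$$\mathbb E[w_ig(w_i)]=\mathbb E[\tau_ig'(w_i)],\qquad R_i\,\mathbb E[g'(w_i)]=\mathbb E[\psi_ig(w_i)],$$
where
$$\tau_i=\frac{R_id_i(1-z_i^2)}{d_i-1}\in[0,2R_i],\qquad\psi_i=\frac{(d_i-3)w_i}{d_i(1-z_i^2)}.$$
By (3) and Hölder's inequality, $\|\psi_i\|_{L^q}\le C\sqrt{R_i}$.

The sum $\Psi=-\epsilon+\sum_{i\ne b}\psi_i$ has independent centered terms. The Marcinkiewicz–Zygmund inequality therefore gives $\|\Psi\|_{L^q}\le C\sqrt{L-R_b}$.

Apply the first identity to block $b$. Then apply the second identity to every other block, apply its Gaussian version to $-\epsilon$, and add. The result is
$$\mathbb E[w_bg(r)]=\mathbb E[\tau_bg'(r)]=\frac{\mathbb E[\tau_b\Psi g(r)]}{L-R_b}.$$
Thus $\mathbb E[w_b\mid r]=\mathbb E[\tau_b\Psi\mid r]/(L-R_b)$, whose $L^q$ norm is at most $CR_b/\sqrt L$. ∎

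### C.3 Step 2: A One-Step Inequality

Choose $B$ with $\ell_B\eqsim1/N$.

**Lemma C.2.** *Let $a$ be any measurable function of $r$, and let $h=\min\{|a|/\sqrt L,\ \ell_B^{-\vartheta}\}$. For $b\le B$ with $u^{(b)}\ne0$,*
$$\mathbb E\frac{\|u^{(b)}\|^2}{\|u^{(b)}-ax^{(b)}\|^2}\le1-c\,\mathbb P(h\ge\ell_b^{-\vartheta})+C\ell_b\|h\|_{L^p}+Ce^{-c2^b}.$$

*Proof.* Let $Y$ and $Y'$ be the numerator and the denominator. Define
$$T=\tfrac12\sum_{j\in J_b}\lambda_j\eqsim\ell_b^{1-1/\beta},\qquad v=a\sqrt{T/Y},\qquad t=w_b/\sqrt{TY}.$$
Let $\mathcal G=\{\|x^{(b)}\|^2\ge T,\ |t|\le1/8\}$. The variable $t$ is sub-Gaussian with variance $O(2^{-b})$. The squared norm $\|x^{(b)}\|^2$ is either constant or a chi-square sum with comparable weights. Hence $\mathbb P(\mathcal G^c)\le Ce^{-c2^b}$.

*On $\mathcal G$.* Here $Y'/Y\ge1+\gamma$, where $\gamma=v^2-2vt$. If $|v|>1$, then $1+\gamma\ge7/4$. If $|v|\le1$, then $4(v-2t)^2\le3(1+\gamma)$, because $v^2-10vt+16t^2\le3$. In that case
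$$\frac1{1+\gamma}=1-\gamma+\frac{v^2(v-2t)^2}{1+\gamma}\le1+2vt-\frac{v^2}4.$$

*Off $\mathcal G$.* We use $Y/Y'\le\sin^{-2}\phi$, where $\phi$ is the angle between $u^{(b)}$ and $x^{(b)}$. Whitening the block changes $\sin\phi$ by at most a constant factor and makes the direction of $x^{(b)}$ uniform. So (3) gives $\mathbb E\sin^{-4}\phi\le C$.

Combining the two cases,
$$\frac Y{Y'}\le1+2vt\,\mathbf 1_{|v|\le1}-\tfrac14\min\{v^2,1\}+(\sin^{-2}\phi+2|t|)\mathbf 1_{\mathcal G^c}.$$
By Cauchy–Schwarz, the last term has mean at most $Ce^{-c2^b}$.

Since $\ell_bY\eqsim R_b\le L$, we have $v^2\ge c\,\ell_b^{2\vartheta}a^2/L$. This has two consequences. First, $\min\{v^2,1\}\ge c\,\mathbf 1\{h\ge\ell_b^{-\vartheta}\}$. Second, $|a|\le C\sqrt L\,h$ on the event $\{|v|\le1\}$.

Finally, $vt=aw_b/Y$, and both $a$ and $v$ are functions of $r$. Hölder's inequality and Lemma C.1 give
$$\mathbb E[vt\,\mathbf 1_{|v|\le1}]\le\frac{C\sqrt L}{Y}\,\|h\|_{L^p}\,\|\mathbb E[w_b\mid r]\|_{L^q}\le C\ell_b\|h\|_{L^p}.\qquad∎$$

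### C.4 Step 3: Summing over Steps and Blocks

Let $\mathbb E_k$ and $\mathbb P_k$ condition on the seed and on the examples before $k$. Under this conditioning, $a_k=\eta_kr_k$ is a function of $r_k$. Let $h_k$ be the corresponding variable in Lemma C.2, and define
$$m_k=\mathbb E_kh_k^p,\qquad Y_{b,k}=\|(\theta_k-\theta^*)^{(b)}\|^2,$$
$$\Gamma_{b,k}=c\,\mathbb P_k(h_k\ge\ell_b^{-\vartheta})-C\ell_bm_k^{1/p}-Ce^{-c2^b},$$
with the constants of that lemma.

Almost surely, all $Y_{b,k}$ are positive. Lemma C.2 and the inequality $1-\Gamma\le e^{-\Gamma}$ show that
$$\frac{Y_{b,0}}{Y_{b,k}}\exp\Big(\sum_{i<k}\Gamma_{b,i}\Big)$$
is a nonnegative supermartingale. By Markov's inequality, with probability at least $1-\delta'$,
$$\sum_{k<N}\Gamma_{b,k}\le\log\frac{Y_{b,N}}{Y_{b,0}}+\log\frac1{\delta'}.\tag{4}$$
Use (4) with $\delta'=N^{-2}$ for each $b\le B$, and once more with $\delta'=\delta$ for $b=B$. These bounds hold together with probability at least $1-\delta-1/N$. We work on this event.

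If $\mathcal E(\theta_N)>1$, there is nothing to prove. Otherwise $\log(Y_{b,N}/Y_{b,0})\le C\log N$ for all $b\le B$. For $0\le h\le\ell_B^{-\vartheta}$, we have
$$\sum_{b\le B}\ell_b^{-p\vartheta}\,\mathbf 1\{h\ge\ell_b^{-\vartheta}\}\ge ch^p-1.$$
Also, the series $\sum_b\ell_b^{1-p\vartheta}$ and $\sum_b\ell_b^{-p\vartheta}e^{-c2^b}$ converge. Multiplying (4) by $\ell_b^{-p\vartheta}$ and summing over $b\le B$ therefore gives
$$c\sum_km_k-C\sum_km_k^{1/p}-CN\le CN^{p\vartheta}\log N\le CN.$$
By Young's inequality, $\sum_km_k\le CN$, and hence $\sum_km_k^{1/p}\le CN$.

The remaining instance of (4) now yields
$$\log\frac{Y_{B,N}}{Y_{B,0}}\ge-C\ell_BN-CNe^{-c2^B}-\log\frac1\delta\ge-C-\log\frac1\delta.$$
Therefore $\mathcal E(\theta_N)\gtrsim\ell_BY_{B,N}\gtrsim\delta\,\ell_B^s\eqsim\delta N^{-s}$. ∎

## D Proof of Theorem 4.1

Let $n=\lfloor N/2\rfloor$ and
$$\mu=C_1\max\{N^{-2/(2-s)},\ N^{-\beta/(s\beta+1)}\},$$
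where $C_1\ge1$ is fixed in Step 4. The constants below do not depend on $C_1$. We will show that $\mathbb E[\mathcal E(\theta_N)]\lesssim\mu^s$. This proves both cases, because $\frac{2s}{2-s}\ge\frac{s\beta}{s\beta+1}$ exactly when $3s\beta\ge2(\beta-1)$.

We repeatedly use
$$\mu^{-s-1/\beta}\le N,\qquad\operatorname{tr}\big(H(H+\nu)^{-1}\big)\lesssim\nu^{-1/\beta}\quad(\nu>0).\tag{5}$$

### D.1 Step 1: The Pilot Estimate

Let $\theta_\mu=(H+\mu)^{-1}H\theta^*$. By Assumption 2.2 and $s<1$,
$$\|\theta_\mu-\theta^*\|_H^2+\mu\|\theta_\mu\|^2=\sum_j\frac{\mu\lambda_j|\theta_j^*|^2}{\lambda_j+\mu}\le\int_0^\infty\frac{C_0\nu^s\mu}{(\nu+\mu)^2}\,d\nu=:C_s\mu^s.$$
Put $\rho^2=C_s\mu^{s-1}$, so that $\|\theta_\mu\|\le\rho$. The rule skips the first $n$ examples and computes
$$\hat H=\frac1n\sum_{k<n}x_kx_k^\top,\qquad M=\hat H+\mu,\qquad\hat\theta=\arg\min_{\|\theta\|\le\rho}\ \frac1n\sum_{k<n}(\langle\theta,x_k\rangle-y_k)^2+\mu\|\theta\|^2.$$

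**Lemma D.1.** *Fix $\varepsilon\in(0,1/6]$. There is an event $\Omega$, determined by the first $n$ examples, such that $\mathbb P(\Omega^c)$ decays faster than every power of $N$ and $\mathbb E[\mathcal E(\hat\theta)\mathbf 1_\Omega]\lesssim\mu^s$. On $\Omega$, we have $\|\hat\theta-\theta^*\|_H\le\varepsilon$ and*
$$|\langle v,(\hat H-H)w\rangle|\le\varepsilon\|v\|_{H+\mu}\|w\|_{H+\mu}\quad\text{for all }v,w.\tag{6}$$

*Proof.* We use the following consequence of Koltchinskii & Lounici (2017, Theorem 9). Take $n$ i.i.d. sub-Gaussian vectors in a separable Hilbert space, with trace-class second-moment operator $\Sigma\preceq I$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\hat\Sigma-\Sigma\|\lesssim\sqrt{(\operatorname{tr}\Sigma+t)/n}+(\operatorname{tr}\Sigma+t)/n.$$
The vectors need not be centered, since we may multiply them by independent signs.

Apply this to $(H+\mu)^{-1/2}x$, for which $\operatorname{tr}\Sigma=o(n)$ by (5). It shows that (6) holds on an event $\Omega_1$ of probability at least $1-e^{-cn}$.

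Let $g=\frac1n\sum_{k<n}(y_k-\langle\theta_\mu,x_k\rangle)x_k-\mu\theta_\mu$, which is an average of centered i.i.d. vectors. The unconstrained ridge solution is $\theta_\mu+M^{-1}g$. Its $M$-projection onto the ball is $\hat\theta$, and the ball contains $\theta_\mu$. So on $\Omega_1$,
$$\|\hat\theta-\theta_\mu\|_H\lesssim\|\hat\theta-\theta_\mu\|_M\le\|g\|_{M^{-1}}\lesssim\|(H+\mu)^{-1/2}g\|.$$
For every $q\ge2$, Assumption 2.1 and the Hilbert-space Marcinkiewicz–Zygmund inequality bound the $L^q$ norm of the right side by $C_q(\mu^{-1/\beta}/n)^{1/2}$. By (5),
$$\mathbb E\big[\|\hat\theta-\theta^*\|_H^q\mathbf 1_{\Omega_1}\big]\le C_q\mu^{sq/2}.$$
Take $\Omega=\Omega_1\cap\{\|\hat\theta-\theta^*\|_H\le\varepsilon\}$ and apply Markov's inequality with $q$ arbitrarily large. ∎

### D.2 Step 2: The Filter

Choose a constant $K\ge9$ such that $3\sum_{i\ge0}(2^iK)^{-1/(2\beta)}\le1/2$. Define
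$$\nu_i=2^iK\mu,\qquad\omega_i=\nu_i^{2-1/\beta},\qquad\bar F=2\nu_0\rho^2\eqsim\mu^s,\qquad\Delta_i=\bar F\,(\mu/\nu_i)^{1/(2\beta)}.$$
Let $I=O(\log N)$ be the last index with $\nu_I\le1$. For $i\le I$, put
$$f_i(m)=\min\{m,\ \max\{\nu_i^2/m,\ \omega_i\}\},\qquad A_i=f_i(M),\qquad F_i(e)=\langle e,A_ie\rangle.$$

**The rule.** Start in stage $i=0$. At each step $k\ge n$, let $e=\theta_k-\hat\theta$ and proceed as follows.

1. While $i<I$ and $\|A_ie\|_M^2\le\nu_i^2\Delta_i$, increase $i$ by one.
2. Set $\eta_k=\eta$ if $i<I$, $\eta\|x_k\|^2\le1$ and $F_i(e-\eta r_kx_k)<F_i(e)$. Otherwise set $\eta_k=0$.

For $m\le\nu_i$ we have $f_i(m)=m$. For $m>\nu_i$ we have $f_i(m)=\max\{\nu_i^2/m,\omega_i\}$ and, if $i<I$, $f_{i+1}(m)\le4f_i(m)$. These two cases give, for all $m\ge\mu$,
$$\min\{m,\omega_i\}\le f_i\le\nu_i,\qquad f_i\le\frac{2\nu_i^2}{m+\nu_i}+\omega_i,\qquad f_{i+1}-f_i\le\frac{3mf_i^2}{\nu_i^2},\tag{7}$$
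$$m\le f_i+\frac{mf_i^2}{\omega_i^2},\qquad m\le f_i+2(m-\mu).\tag{8}$$

**Lemma D.2.** *On every sample path, $F_i(e)\le\bar F$ at all times, where $i$ is the current stage. In particular, $\mathcal E(\theta_N)\le N^C$ surely.*

*Proof.* Initially $F_0(-\hat\theta)\le\nu_0\rho^2=\bar F/2$. Updates never increase $F_i$. By (7), leaving stage $i$ adds at most $3\|A_ie\|_M^2/\nu_i^2\le3\Delta_i$. The choice of $K$ gives $3\sum_i\Delta_i\le\bar F/2$, which proves the first claim. For the second, $A_i\succeq\mu^2$ implies $\|\theta_N\|\le\rho+\sqrt{\bar F}/\mu$. ∎

### D.3 Step 3: Progress within a Stage

Put $G_i=\nu_i\sqrt{\Delta_i/3}$ and $\pi_i=\min\{1,G_i/\omega_i\}$.

**Lemma D.3.** *Let $\varepsilon$ and $\eta$ be sufficiently small constants. On $\Omega$, each step in a stage $i<I$ decreases $F_i$ by at least $cG_i\pi_i$, with conditional probability at least $c\pi_i$ given the past.*

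*Proof.* Drop the indices $i$ and $k$, and write
$$v=Ae,\qquad G=\|v\|_H,\qquad\xi=\langle v,x\rangle,\qquad u=\theta-\theta^*,\qquad L=\sigma^2+\|u\|_H^2.$$
We may assume $\bar F\le1$. By (6), $\frac12(H+\mu)\preceq M\preceq\frac32(H+\mu)$.

**(i) Deterministic bounds.** The stage has not ended, so $\|v\|_M^2>\nu^2\Delta$. Since $A\preceq\nu$ and $\mu/\nu\le1/9$, we also have $\mu\|v\|^2\le\mu\nu\bar F\le\nu^2\Delta/3$. Therefore
$$G^2\ge\tfrac23\|v\|_M^2-\mu\|v\|^2\ge\tfrac13\|v\|_M^2\ge G_i^2.$$

By (5) and (7), $\operatorname{tr}(AH)\lesssim\omega$.

The first inequality in (8) gives $\|e\|_M^2\le1+3G^2/\omega^2$. Hence $\sqrt L\lesssim1+G/\omega$.

The second inequality in (8), together with (6), gives $(1-3\varepsilon)\|e\|_{H+\mu}^2\le1+2\|e\|_H^2$. Hence $\|e\|_{H+\mu}\lesssim\sqrt L$.

**(ii) The gradient often points the right way.** The operators $\hat H$ and $A$ are positive and commute, so $\langle e,\hat Hv\rangle\ge0$. It follows that
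$$\mathbb E[r\xi]=\langle e,Hv\rangle+\langle\hat\theta-\theta^*,Hv\rangle\ge-\varepsilon\|e\|_{H+\mu}\|v\|_{H+\mu}-\varepsilon G\ge-C\varepsilon\sqrt L\,G.$$

Let $X=r\xi/(\sqrt L\,G)$. Assumption 2.1 gives $\mathbb EX^2\ge c$ and $\mathbb EX^4\le C$. By Hölder's inequality, $\mathbb E|X|\ge c_0$ for some constant $c_0>0$. None of these constants depends on $\varepsilon$, so we may fix $\varepsilon$ such that $\mathbb EX\ge-c_0/2$. Then $\mathbb EX_+\ge c_0/4$, and the Paley–Zygmund inequality gives $\mathbb P(X\ge c_0/8)\ge2p_0$ for some constant $p_0>0$.

By Markov's inequality, for large enough $C$ the bounds
$$|r|,\ |\langle u,x\rangle|\le C\sqrt L,\qquad|\xi|\le CG,\qquad\langle x,Ax\rangle\le C\omega,\qquad\|x\|^2\le C$$
all hold except with probability $p_0$. Intersecting the two events, with probability at least $p_0$ we have
$$\begin{gathered}r\xi>0,\qquad c\sqrt L\le|r|\le C\sqrt L,\\ |\xi|\ge cG,\qquad|\langle u,x\rangle|\le C\sqrt L,\qquad\langle x,Ax\rangle\le C\omega,\qquad\|x\|^2\le C.\end{gathered}\tag{9}$$
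These constants do not depend on $\eta$. For small $\eta$, the last bound ensures $\eta\|x\|^2\le1$.

**(iii) The decrease.** When $r\xi>0$, accepting the example decreases $F$ by
$$\eta|r|\big(2|\xi|-\eta|r|\langle x,Ax\rangle\big).$$

- **Case $G\ge\omega$.** Here $\sqrt L\,\omega\lesssim G$. For small $\eta$, the decrease on the event (9) is at least $c\eta\sigma G$.
- **Case $G<\omega$.** Here $L\lesssim1$. The second line of (9) involves only $x$ and holds with probability at least $p_0$. Given such an $x$, the residual is Gaussian with bounded mean and variance $\sigma^2$. So $r\operatorname{sign}(\xi)\in[G/\omega,2G/\omega]$ with probability at least $cG/\omega$. For small $\eta$, the decrease is then at least $c\eta G^2/\omega$.

Since $G\ge G_i$ and $\eta$ is a fixed constant, both cases give the claim. ∎

### D.4 Step 4: Counting the Examples

Call a step *successful* if it achieves the decrease in Lemma D.3. By Lemma D.2, stage $i$ contains at most $C\bar F/(G_i\pi_i)$ successful steps. The Chernoff bound for adapted indicators then shows that, on $\Omega$, the stage lasts at most
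$$n_i=C\Big(\frac{\bar F}{G_i\pi_i^2}+\frac{\log^2N}{\pi_i}\Big)$$
steps, except with conditional probability $e^{-\log^2N}$.

Using $\nu_i\le1$, we obtain
$$\frac{\bar F}{G_i\pi_i^2}\le\frac{\bar F}{G_i}+\frac{\bar F\omega_i^2}{G_i^3}\lesssim\mu^{\frac s2-1}\Big(\frac\mu{\nu_i}\Big)^{1-\frac1{4\beta}}+\mu^{-\frac s2-\frac1\beta}\Big(\frac\mu{\nu_i}\Big)^{\frac1{4\beta}}.$$
Also, $1/\pi_i\lesssim\Delta_i^{-1/2}\lesssim\mu^{-s/2-1/(4\beta)}\le\sqrt N$ by (5). Summing the geometric series,
$$\sum_{i<I}n_i\lesssim\mu^{\frac s2-1}+\mu^{-\frac s2-\frac1\beta}+\sqrt N\log^3N\le C_1^{-1/2}N+o(N).$$
Fix $C_1$ so large that $\sum_in_i\le N/3$. The rule then reaches stage $I$, except on an event whose probability decays faster than every power of $N$. By Lemma D.2, this event and $\Omega^c$ contribute $o(\mu^s)$ to the expected risk.

In stage $I$ we have $\omega_I\ge1/4$, and $\|M\|\lesssim1$ on $\Omega$. Hence $A_I\succeq cM\succeq cH/2$, and
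$$\mathcal E(\theta_N)\lesssim\bar F+\mathcal E(\hat\theta).$$
Lemma D.1 now gives $\mathbb E[\mathcal E(\theta_N)]\lesssim\mu^s$. ∎

## E Proof of Theorem 4.2

Let $B$ be the first index with $\ell_B\le\kappa N^{-2/(2-s)}$, where $\kappa$ is a small constant fixed below. Let $\theta^\circ$ be the restriction of $\theta^*$ to the blocks $b\le B$. Then $\|\theta^\circ\|^2\lesssim\ell_B^{s-1}=o(N)$. Put
$$\epsilon_k^\circ=y_k-\langle\theta^\circ,x_k\rangle,\qquad w=\theta^{*(B)}/\|\theta^{*(B)}\|.$$
By Chebyshev's inequality, with probability $1-O(1/N)$,
$$\sum_k(\epsilon_k^\circ)^2\le CN,\qquad\sum_k\langle w,x_k\rangle^2\le CN\ell_B,$$
where $C$ does not depend on $\kappa$. This event is invariant under reordering, and the rest of the argument is deterministic.

Let $a_k=\eta_kr_k$. Since $\langle\theta_k-\theta^\circ,x_k\rangle=r_k+\epsilon_k^\circ$, stability gives
$$\|\theta_{k+1}-\theta^\circ\|^2-\|\theta_k-\theta^\circ\|^2=-(2-\eta_k\|x_k\|^2)\eta_kr_k^2-2a_k\epsilon_k^\circ\le-\frac{2-\chi}{\eta_{\max}}a_k^2-2a_k\epsilon_k^\circ.\tag{10}$$
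Summing over $k$ and using Young's inequality,
$$\sum_ka_k^2\lesssim\|\theta^\circ\|^2+\sum_k(\epsilon_k^\circ)^2\lesssim N.$$

Since $\theta_N=-\sum_ka_kx_k$, Cauchy–Schwarz gives $|\langle\theta_N,w\rangle|\le CN\sqrt{\ell_B}$. On the other hand, $\langle\theta^*,w\rangle\ge c\,\ell_B^{(s-1)/2}$. The ratio of these two quantities is at most $CN\ell_B^{1-s/2}\le C\kappa^{1-s/2}$, which is below $1/2$ for small $\kappa$. Therefore
$$\mathcal E(\theta_N)\gtrsim\ell_B\langle\theta_N-\theta^*,w\rangle^2\gtrsim\ell_B^s\eqsim N^{-2s/(2-s)}.\qquad∎$$

## F Proofs for Section 5

### F.1 Proof of Theorem 5.1

Use the construction of Appendix D with $\mu=N^{-\beta/(s\beta+1)}$. In each stage $i<I$, replace the accept-or-skip decision by the exact minimization of $F_i(e-\eta_kr_kx_k)$ over $\eta_k\ge0$.

Lemmas D.1 and D.2 still hold, as do parts (i) and (ii) of the proof of Lemma D.3. On the event (9), the decrease is now $\xi^2/\langle x,A_ix\rangle\ge cG_i^2/\omega_i$. So each step succeeds with probability at least $p_0$, and stage $i$ contains at most
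$$\frac{C\bar F\omega_i}{G_i^2}\lesssim\mu^{-1/\beta}(\mu/\nu_i)^{1/(2\beta)}$$
successful steps. As in Step 4, all stages finish within $O(\mu^{-1/\beta}+\log^3N)=o(N)$ steps, except with probability smaller than every power of $1/N$. The final paragraph of Step 4 then gives $\mathbb E[\mathcal E(\theta_N)]\lesssim\mu^s$. ∎

### F.2 Proof of Corollary 5.2

**Upper bounds.** Li et al. (2026, Theorem 5.3) assume hypercontractivity, $\lambda_j\lesssim j^{-\beta}$, condition (2) and $s<1-1/\beta$. They prove that $\eta_k=\eta_0(1-k/N)^\gamma$, with a small constant $\eta_0$ and $\gamma>s/(1-s)$, gives $\mathbb E[\mathcal E(\theta_N)]\lesssim N^{-s}$. This schedule is a residual rule. The other two upper bounds are Theorems 4.1 and 5.1.

**Algorithmic lower bounds.** Take Gaussian features with $\lambda_j=j^{-\beta}$. Each of Appendices C and E, with its own index $B$, uses only three properties of the target:

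- $\|\theta^{*(b)}\|_H^2\lesssim\ell_b^s$ for all $b$;
- $\|\theta^{*(B)}\|_H^2\gtrsim\ell_B^s$;
- $\|\theta^{*(b)}\|\ge N^{-C}$ for $b\le B$.

Multiply a power-law target by $c\,2^{-|b-B|/2}$ on block $b$. This preserves all three properties, and for small $c$ it enforces (2). Hence the lower bounds $N^{-s}$ and $N^{-2s/(2-s)}$ hold over $\mathcal P$.

**Statistical lower bound.** We recall the standard argument. Use the same features, and let $d=\lceil N^{1/(s\beta+1)}\rceil$ and $\tau^2=d^{-1-s\beta}$. Consider the targets with $\theta_j^*=\pm\tau\lambda_j^{-1/2}$ for $j\le d$ and $\theta_j^*=0$ otherwise. All of them satisfy (2). If two differ in one sign, their $N$-sample laws have Kullback–Leibler divergence $2N\tau^2/\sigma^2\le2/\sigma^2$. By Assouad's lemma, every estimator has worst-case risk $\gtrsim d\tau^2\eqsim N^{-s\beta/(s\beta+1)}$. ∎
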